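\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Mesh-Uniform Convergence Rates for the PF-SGD Algorithm\\
in Strongly Convex Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
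The PF-SGD algorithm controls a partially observed diffusion by running $K$ stochastic gradient steps on a cloud of $S$ particles at each of $N$ grid times. The theorem of Liang, Sun, Archibald and Bao states that, for fixed $N$ and bounded likelihoods, the cloud converges to the filter obtained with exact filtering and exact optimization on the same grid. It gives no rate. We prove that the mean square error of the filter, and the time-integrated mean square error of the control, are at most $C((R+1)/S+1/K)$. Here $R$ is the number of resampling times, and $C$ is independent of $N$ for observations in Brownian noise. With warm starts, $1/K$ improves to $1/(K+\sqrt{NK})$, so one gradient step per observation suffices as the grid is refined. We assume a fixed horizon, a compact convex control set, bounded regular dynamics, costs with bounded Lipschitz gradients, a bounded observation function, strong convexity, and a control that acts on the drift within the range of the noise. An example attains the bound up to a constant for all $N\ge2$, $S$, $R$ and $K$.
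\end{abstract}

\section{Introduction}
This paper determines the order of the error of a data driven feedback control algorithm in terms of the numbers of particles, gradient steps and grid times.

A controller with noisy, indirect observations has to estimate the state and optimize its actions at the same time. The PF-SGD algorithm of Archibald, Bao, Yong and Zhou \cite{ABYZ} uses a particle filter for the first task and stochastic gradient descent (SGD) for the second. Each gradient comes from one simulated path and its adjoint equation. The two errors feed each other: the cloud determines the control, and the control moves the cloud.

Liang, Sun, Archibald and Bao \cite[Theorem 3.5]{LSAB} compare the algorithm with its ideal version, in which filtering and optimization are exact. They assume uniform ellipticity, strong convexity of the cost from every initial state, and fixed likelihoods with values in $[\kappa,\kappa^{-1}]$. Their bound grows by a factor of at least $2\kappa^{-2}$ per time step. It also contains unquantified Lipschitz constants that come from Lusin's theorem. It therefore yields convergence for fixed $N$, without a rate.

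Rates are known for separate parts of the problem. For sample-wise SGD over deterministic controls, without a filter, they are given in \cite{ABCS,SB}. For particle filters with prescribed transitions we refer to \cite{DM} and to the recent time-uniform bounds in \cite{DMG}. Limit theorems for transitions that depend on the cloud appear in \cite{BJKT}, and the degeneracy of frequent multinomial resampling is discussed in \cite{CSSV}. In partially observed control, Lauri\`ere, Tan and Yang \cite{LTY} prove convergence of a discretized particle problem. Bayraktar, Ekren, He and Zhang \cite{BEHZ} obtain sharp rates for the optimal value, and an $O(1/S)$ mean square filter estimate in a negative Sobolev norm. They work on the torus with constant volatilities, no resampling and exact optimization. These results do not bound the error of a loop in which SGD computes the control from the cloud.

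Our main result, Theorem \ref{main}, bounds the mean square error of this loop by
\begin{equation}\label{rate}
C\Big(\frac{R+1}{S}+\eps\Big),\qquad
\eps=\begin{cases}1/K&\text{for cold starts},\\ 1/(K+\sqrt{NK})&\text{for warm starts}.\end{cases}
\end{equation}
It concerns drift control under the boundedness and convexity assumptions of Section \ref{assume}. It improves \cite[Theorem 3.5]{LSAB} in four ways.
\begin{enumerate}
\item The rate is explicit, and it is attained in the distance used in \cite{LSAB} (Proposition \ref{low1}).
\item Observations in Brownian noise are covered, although their likelihoods have no uniform bounds. The constant is then independent of $N$, and the data may come from the state that the algorithm actually steers.
\item With warm starts, $K$ need not grow. For $K=1$ and bounded $R$ the bound is $C(S^{-1}+N^{-1/2})$.
\item The diffusion may be degenerate if the control acts within its range. For coefficients with three bounded derivatives, convexity is needed only after averaging over the ideal filter. A relaxation of this kind is suggested in \cite[Assumption 1]{LSAB}.
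\end{enumerate}
The hypotheses of \cite{LSAB} also admit a terminal gradient of linear growth and a controlled diffusion coefficient. For these, Proposition \ref{fixed} gives the rate $1/S+1/K$ with a constant that depends on $N$.

As in \cite{LSAB}, the reference point is the ideal scheme on the same grid. That scheme is the open-loop feedback controller \cite{Ber}. We do not claim that it is optimal among all observation-adapted controls, and our constants depend on the horizon.

The proof attaches a Girsanov density to the ancestral line of each particle. This removes the feedback from the classical martingale decomposition of the unnormalized filter \cite{DM}. We then estimate the one entry of the SGD iterate that is applied to the system, without losing a factor of $N$. Taking one warm-started iteration per sampling time is the real-time iteration idea of \cite{DBS}. The balance between noise and lag behind $(NK)^{-1/2}$ is classical in the tracking of a random walk \cite{BMP}.

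Section 2 describes the algorithm, and Section 3 proves the upper bounds. Section 4 gives the lower bounds. The Appendix contains estimates for the sample gradient.

\section{The PF-SGD algorithm for data driven feedback control}

\subsection{Problem setting}
Fix $T>0$ and put $h=T/N$, $t_n=nh$. The state in $\bR^d$ and the observations satisfy
\begin{equation}\label{model}
X_{n+1}=X_n+h\,b(X_n,u_n)+\sigma(X_n)\Delta W_n,\qquad
\Delta M_n=h\,g(X_{n+1})+\Delta B_n,\qquad X_0=\xi .
\end{equation}
The Brownian motions $W,B$ and the variable $\xi$ are independent, and $\Delta$ denotes the increment over $[t_n,t_{n+1}]$. Controls take values in a subset $\bU$ of a Euclidean space. The running cost is $f$ and the terminal cost is $\Phi$. The functions $b,\sigma,f$ may depend on $t_n$, which we omit from the notation. We write $P_n^u$ for the transition kernel of the state. The likelihood of the new observation is
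\begin{equation}\label{lik}
G_{n+1}(x)=\exp\big(g(x)\cdot\Delta M_n-h|g(x)|^2/2\big).
\end{equation}

A \emph{plan} at time $n$ is an element $U=(U_n,\dots,U_{N-1})$ of $\cU_n=\bU^{N-n}$. We use the inner product $\langle U,V\rangle_h=h\sum_iU_i\cdot V_i$ and its norm $|\cdot|_h$. If the state starts from $X_n\sim\nu$ and follows $U$, the cost is
\[
J_n(\nu,U)=\E\Big[h\sum_{i=n}^{N-1}f(X_i,U_i)+\Phi(X_N)\Big].
\]
Its gradient for $\langle\cdot,\cdot\rangle_h$ is $J_n'(\nu,U)=\int J_n'(x,U)\,\nu(dx)$, where $x$ stands for the initial law $\delta_x$.

The \emph{ideal scheme} starts from the law $\pi_0$ of $\xi$ and sets
\begin{equation}\label{ideal}
U^{*,n}=\operatorname*{argmin}_{U\in\cU_n}J_n(\pi_n,U),\qquad u_n^*=U_n^{*,n},\qquad
\pi_{n+1}\phi=\frac{\pi_nP_n^{u_n^*}(G_{n+1}\phi)}{\pi_nP_n^{u_n^*}(G_{n+1})}.
\end{equation}
These are the true control and the true distribution of \cite{LSAB}. Both $\pi_n$ and $u_n^*$ are functions of the data up to $t_n$.

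\subsection{The algorithm}
\noindent\textbf{Sample gradient.}
Given a starting point and a plan $U$, simulate one path of the state and compute
\begin{equation}\label{adj}
Y_N=\Phi_x(X_N),\qquad Y_i=(I+hb_x+\sigma_x\Delta W_i)^\top Y_{i+1}+hf_x,\qquad j_i=b_u^\top Y_{i+1}+f_u .
\end{equation}
The coefficients are evaluated at $(X_i,U_i)$, and $\sigma_x\Delta W_i$ is the Jacobian of $x\mapsto\sigma(x)\Delta W_i$. By the chain rule, $j$ is the gradient of the simulated cost, so it is unbiased. The scheme printed in \cite{LSAB} evaluates some terms at the neighbouring grid point. We use \eqref{adj} because the analysis there also takes the sample gradient to be unbiased.

\medskip\noindent\textbf{Particle filter.}
Start with independent $x_0^1,\dots,x_0^S\sim\pi_0$ and weights $\omega_0^s=1$. The cloud at time $n$ is
\[
\mu_n=\sum_sw_n^s\delta_{x_n^s},\qquad w_n^s=\omega_n^s\Big/\sum_{s'}\omega_n^{s'}.
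\]
Once the control $\hat u_n$ is known, use fresh Gaussian increments to set
\[
\tilde x_{n+1}^s=x_n^s+h\,b(x_n^s,\hat u_n)+\sigma(x_n^s)\Delta W_n^s,\qquad
\tilde\omega_{n+1}^s=\omega_n^s\,G_{n+1}(\tilde x_{n+1}^s).
\]
Fix a deterministic set $\cR\subset\{1,\dots,N\}$ with $R$ elements. If $n+1\in\cR$, draw $S$ particles independently with probabilities proportional to $\tilde\omega_{n+1}^s$, and give each the weight $S^{-1}\sum_s\tilde\omega_{n+1}^s$. Otherwise drop the tildes. The algorithm of \cite{ABYZ,LSAB} has $R=N$.

\medskip\noindent\textbf{Stochastic optimization.}
At time $n$, perform the iterations
\begin{equation}\label{sgd}
U^{n,l+1}=\Pi\big(U^{n,l}-\eta_l\,j^{n,l}\big),\qquad \eta_l=\frac{\theta}{l+l_0},\qquad l=0,\dots,K-1,
\end{equation}
and apply $\hat u_n=U_n^{n,K}$. Here $\Pi$ projects each entry onto $\bU$. The gradient $j^{n,l}$ is computed from \eqref{adj} with the plan $U^{n,l}$, a fresh starting point drawn from $\mu_n$, and fresh noise. The initial plans are left open in \cite{LSAB}. We treat two choices, with constants $\theta$ and $l_*$ fixed below.
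\begin{itemize}
\item \emph{Cold start:} $U^{n,0}\in\cU_n$ is any function of the information available at time $n$, and $l_0=l_*$.
\item \emph{Warm start:} $U^{0,0}\in\cU_0$ is arbitrary, $U^{n+1,0}$ is $U^{n,K}$ without its first entry, and $l_0=l_*+\sqrt{NK}$.
\end{itemize}

\section{Convergence analysis}
We first bound the filter error by the past control errors. We then bound the present control error by the same quantity, and close the loop with Gronwall's inequality.

\subsection{Notations and assumptions}\label{assume}
\textbf{Notations}
\begin{enumerate}
\item $\bP$ is the law of the closed loop \eqref{model} with $u_n=\hat u_n$. Under the reference measure $\bQ$, the $\Delta M_n$ are independent $N(0,hI)$ variables, independent of the random numbers of the algorithm. Unless stated otherwise, $\E$ and the $L^p$ norm $\|\cdot\|_p$ refer to $\bQ$, and $2\le p<\infty$. In case (B) below the data are fixed, and only the algorithm is random.
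\item $\cY$ is the $\sigma$-field of all the data up to $T$. The class $\cT$ consists of the $\cY\otimes\mathcal B(\bR^d)$-measurable functions with $|\phi|\le1$. We set
\[
d_p(\mu,\nu)=\sup_{\phi\in\cT}\|\mu\phi-\nu\phi\|_p .
\]
For fixed data, $d_2$ is the distance of \cite{LSAB}.
\item $P^*_{k,n}=P_k^{u_k^*}\cdots P_{n-1}^{u_{n-1}^*}$. We denote by $X'$ an auxiliary chain with controls $u^*$ and independent noise, and by $\E'$ the average over this chain with everything else frozen. We put $\Lambda_{k,n}=\prod_{i=k+1}^nG_i(X_i')$. If $X_k'\sim\pi_k$, then \eqref{ideal} gives
\begin{equation}\label{bayes}
\pi_n\phi=\E'[\Lambda_{k,n}\phi(X_n')]\big/\E'\Lambda_{k,n}.
\end{equation}
\item $r=(R+1)/S$, the number $\eps$ is given by \eqref{rate}, and
$\cE_n=r+h\sum_{k<n}\|\hat u_k-u_k^*\|_p^2$.
\item A map $F$ on $\cU_n$ is \emph{$\lambda$-monotone} if $\langle F(U)-F(V),U-V\rangle_h\ge\lambda|U-V|_h^2$ for all $U,V$.
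\end{enumerate}

\noindent\textbf{Assumptions} (all bounds are uniform in time)
\begin{enumerate}
\item $\bU$ is compact and convex, and $\xi\in L^2$. The functions $b$, $\sigma$ and $f(0,\cdot)$ are bounded. The derivatives $b_x,b_u,\sigma_x,f_x,f_u,\Phi_x$ are bounded and Lipschitz on $\bR^d\times\bU$.
\item There is a measurable $\vartheta$ such that
\[
b(x,v)-b(x,u)=\sigma(x)\vartheta(x,u,v),\qquad |\vartheta(x,u,v)|\le C|u-v|.
\]
Uniform ellipticity implies this, with $\vartheta=\sigma^\top(\sigma\sigma^\top)^{-1}(b(x,v)-b(x,u))$.
\item One of the following holds.
\begin{itemize}
\item[(G)] The likelihoods are given by \eqref{lik}, with $g$ bounded and measurable.
\item[(B)] The $G_n$ are deterministic measurable functions with $0<\kappa\le G_n\le\kappa^{-1}$.
\end{itemize}
\item For some $\lambda>0$, one of the following holds.
\begin{itemize}
\item[(P)] $J_n'(x,\cdot)$ is $\lambda$-monotone for all $n$ and $x$.
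\item[(F)] Almost surely, $J_n'(\pi_n,\cdot)$ is $\lambda$-monotone for all $n$. Moreover, $b,\sigma,f,\Phi$ have bounded continuous derivatives in $(x,u)$ of orders one to three.
\end{itemize}
\item $\theta\ge16/\lambda$ and $l_*\ge2\theta L^2/\lambda$. Here $L=\max\{\lambda,(1+\sqrt T)L_0\}$, and $L_0$ is the constant of Lemma \ref{grad}, which does not depend on $N$.
\end{enumerate}
The letters $C,c$ denote positive constants that depend only on $T$, the dimensions, the moment exponents, and the constants in these assumptions. \emph{In case (G) they do not depend on $N$.} In case (B) they may.

\begin{remark}
Conditions (B) and (P) are the ones used in \cite{LSAB}. The other assumptions there make $J_n'(x,\cdot)$ bounded, so (P) can hold only on a bounded control set. This is why we take $\bU$ compact and project in \eqref{sgd}.
\end{remark}

\subsection{The convergence theorem}
We use Burkholder's inequality \cite{Bur}: for real martingale differences $D_i$, the quantities $\|\sum D_i\|_p^2$ and $\|\sum D_i^2\|_{p/2}$ are comparable, with constants depending only on $p$. We also use the following known smoothness inequality (see \cite{Pin}), whose short proof we recall.

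\begin{lemma}\label{smooth}
Let $Y,\zeta\in L^p$ take values in a Euclidean space, with $\E[\zeta\,|\,Y]=0$. Then
\[
\|Y+\zeta\|_p^2\le\|Y\|_p^2+(p-1)\|\zeta\|_p^2 .
\]
\end{lemma}
\begin{proof}
For $\delta>0$ let $\varphi(t)=\E(\delta+|Y+t\zeta|^2)^{p/2}$. Then $\varphi'(0)=0$, and H\"older's inequality gives $\varphi''\le p(p-1)\varphi^{1-2/p}\|\zeta\|_p^2$. Hence $(\varphi^{2/p})''\le2(p-1)\|\zeta\|_p^2$. Integrate twice and let $\delta\to0$.
\end{proof}

If $Z\sim N(0,hI)$ and $|v|\le C$, then $\rho=\exp(v\cdot Z-h|v|^2/2)$ satisfies
\begin{equation}\label{rho}
\E\rho=1,\qquad \E\rho^a\le e^{Ch}\quad(a\in\bR),\qquad \|\rho-1\|_p\le C\sqrt h\,|v|.
\end{equation}
Let $X_k'$ start from a point or a law that is known at time $k$. Then
\begin{equation}\label{mom}
\begin{gathered}
\E\,G_n(x)^a\le e^{Ch},\qquad \E[G_n(x)/G_n(y)]\le e^{Ch},\\
\E\E'\Lambda_{k,n}^a\le C,\qquad \E\E'|\Lambda_{k,n}-1|^p\le C(t_n-t_k)^{p/2}.
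\end{gathered}
\end{equation}
In case (G), the first line follows from \eqref{rho} and the Cauchy--Schwarz inequality. The second follows by successive conditioning and Lemma \ref{smooth}, because $X_i'$ and $\Lambda_{k,i-1}$ are independent of $\Delta M_{i-1}$. In case (B), all four bounds are immediate, since $C$ may depend on $N$.

We now give each particle a \emph{mark}, which is used only in the proof. Set $\Gamma_0^s=1$ and
\[
\tilde\Gamma_{n+1}^s=\Gamma_n^s\rho_n^s,\qquad
\rho_n^s=\exp\big(\vartheta_n^s\cdot\Delta W_n^s-h|\vartheta_n^s|^2/2\big),\qquad
\vartheta_n^s=\vartheta(x_n^s,\hat u_n,u_n^*).
\]
At resampling a particle inherits the mark of its parent. At other times $\Gamma=\tilde\Gamma$. The factor $\rho_n^s$ shifts the mean of $\Delta W_n^s$ by $h\vartheta_n^s$. By Assumption 2, for bounded $F$ that may depend on the data,
\begin{equation}\label{shift}
\E\big[\rho_n^sF(\tilde x_{n+1}^s)\,\big|\,\cY,\text{ random numbers used before this move}\big]=P_n^{u_n^*}F(x_n^s).
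\end{equation}
Define
\[
\Xi_n(\phi)=\sum_sw_n^s\Gamma_n^s\big(\phi(x_n^s)-\pi_n\phi\big),\qquad \cV_n=\sum_sw_n^s|\Gamma_n^s-1|.
\]
The map $\Xi_n$ is linear, and for every bounded $\phi$ we have the pathwise inequality
\begin{equation}\label{split}
|\mu_n\phi-\pi_n\phi-\Xi_n(\phi)|\le2\|\phi\|_\infty\cV_n .
\end{equation}
The next lemma shows that $\Xi_n$ is a pure sampling error, however the controls depend on the cloud.

\begin{lemma}\label{mc}
For $\phi\in\cT$ and $n\le N$, we have $\|\Xi_n(\phi)\|_p^2\le Cr$.
\end{lemma}
\begin{proof}
Let $F_n=\phi-\pi_n\phi$ and $F_k=P_k^{u_k^*}(G_{k+1}F_{k+1})$ for $k<n$. These functions depend only on the data, and $\pi_0F_0=0$ by \eqref{bayes}. Put $m_k^s=\omega_k^s\Gamma_k^sF_k(x_k^s)$, and define $\tilde m_k^s$ in the same way with tildes. Then
\begin{equation}\label{ratio}
\Xi_n(\phi)=\frac{S^{-1}\sum_sm_n^s}{S^{-1}\sum_s\omega_n^s}.
\end{equation}

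\textbf{Step 1: moments.} Let $a\ge1$, and consider the expectations of
\[
S^{-1}\sum_s(\omega_k^s)^a,\qquad S^{-1}\sum_s(\omega_k^s)^{-a},\qquad S^{-1}\sum_s\omega_k^s(\Gamma_k^s)^a .
\]
By \eqref{rho} and \eqref{mom}, moving and reweighting multiplies each of them by at most $e^{Ch}$. Resampling does not increase the first two, by Jensen's inequality, and it preserves the third. So all three are at most $C$. Since $\Gamma^a\le\omega\Gamma^{2a}+\omega^{-1}$, we also get $S^{-1}\sum_s\E(\Gamma_k^s)^a\le C$.

Next, $|F_k(x_k^s)|\le2\E'\Lambda_{k,n}$ with $X_k'=x_k^s$, and this has bounded moments by \eqref{mom}. The same bounds hold with tildes. H\"older's and Jensen's inequalities now give
\begin{equation}\label{mbound}
\sum_s\big(\|m_k^s\|_p^2+\|\tilde m_k^s\|_p^2\big)\le CS,\qquad
\Big\|\Big(S^{-1}\sum_s\omega_n^s\Big)^{-1}\Big\|_p\le C .
\end{equation}

\textbf{Step 2: between resampling times.} Let $k_0<k_1\le n$, with no resampling strictly between them. For $k_0\le k<k_1$ put $D_k^s=\tilde m_{k+1}^s-m_k^s$. Take the filtration that contains $\cY$ from the start and reveals the random numbers in the order of their use, one particle at a time. By \eqref{shift}, the $D_k^s$ are martingale differences in the lexicographic order of $(k,s)$. They are also martingale differences in $k$ for each fixed $s$. Burkholder's inequality, used in both directions, yields
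\[
\Big\|\sum_{k,s}D_k^s\Big\|_p^2\le C\sum_s\Big\|\sum_k(D_k^s)^2\Big\|_{p/2}
\le C\sum_s\|\tilde m_{k_1}^s-m_{k_0}^s\|_p^2\le CS .
\]

\textbf{Step 3: resampling.} At a time $k\in\cR$, the $m_k^s$ are conditionally independent with mean $S^{-1}\sum_{s'}\tilde m_k^{s'}$. Lemma \ref{smooth} and \eqref{mbound} give $\|\sum_s(m_k^s-\tilde m_k^s)\|_p^2\le CS$. In the same way $\|\sum_sm_0^s\|_p^2\le CS$, because $\pi_0F_0=0$.

Thus $\sum_sm_n^s$ is a sum of at most $2R+2$ consecutive martingale differences, each of squared norm at most $CS$. By Lemma \ref{smooth}, the numerator of \eqref{ratio} has squared norm at most $Cr$. Use this and \eqref{mbound} with $2p$ in place of $p$, and apply H\"older's inequality.
\end{proof}

The other term in \eqref{split} carries the feedback. Its growth factor per step is only $1+Ch$.

\begin{lemma}\label{marks}
For $n\le N$, we have $\|\cV_n\|_p^2\le Ch\sum_{k<n}\|\hat u_k-u_k^*\|_p^2$. Consequently $d_p(\mu_n,\pi_n)^2\le C\cE_n$.
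\end{lemma}
\begin{proof}
Let $v_n=(\E\sum_sw_n^s|\Gamma_n^s-1|^p)^{2/p}$. Then $v_0=0$ and $\|\cV_n\|_p^2\le v_n$. Apply Lemma \ref{smooth} to
\[
\tilde\Gamma_{n+1}^s-1=(\Gamma_n^s-1)+\Gamma_n^s(\rho_n^s-1)
\]
on the product of the sample space with $\{1,\dots,S\}$, under the probability measure $w_n^s\,d\bQ$. Since $\bU$ is bounded,
\[
\Gamma_n^s|\hat u_n-u_n^*|\le C|\Gamma_n^s-1|+|\hat u_n-u_n^*|.
\]
With \eqref{rho}, this gives
\[
\Big(\E\sum_sw_n^s|\tilde\Gamma_{n+1}^s-1|^p\Big)^{2/p}\le(1+Ch)v_n+Ch\|\hat u_n-u_n^*\|_p^2 .
\]
By Jensen's inequality, the new normalized weights satisfy
\[
\tilde w_{n+1}^s\le w_n^s\sum_{s'}w_n^{s'}\,G_{n+1}(\tilde x_{n+1}^s)\big/G_{n+1}(\tilde x_{n+1}^{s'}).
\]
The old weights, the moved particles and their marks are independent of $G_{n+1}$. By \eqref{mom}, the mean of $\tilde w_{n+1}^s$ given these variables is at most $e^{Ch}w_n^s$. Finally, resampling preserves the mean of $\sum_sw^s|\Gamma^s-1|^p$. Hence
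\[
v_{n+1}\le(1+Ch)v_n+Ch\|\hat u_n-u_n^*\|_p^2 ,
\]
which proves the first claim. The second follows from \eqref{split} and Lemma \ref{mc}.
\end{proof}

With warm starts, the control at time $n$ also depends on gradients drawn at earlier times $k$. A path simulated at time $k$ under $U\in\cU_k$ reaches time $n$ with law
\[
\nu^U=\mu_kP_k^{U_k}\cdots P_{n-1}^{U_{n-1}}\qquad(\nu^U=\mu_n\text{ if }k=n).
\]
We compare this law with $\pi_n$, and show that it rarely destroys convexity.

\begin{lemma}\label{lag}
Let $k\le n<N$ and $B_{k,n}=\cE_k+t_n-t_k$.
\begin{enumerate}
\item[(i)] For $\phi\in\cT$ and any random $U\in\cU_k$, we have $\|\nu^U\phi-\pi_n\phi\|_p^2\le CB_{k,n}$.
\item[(ii)] There is an event $A$ with $\|\one_A\|_p^2\le CB_{k,n}$, outside which $J_n'(\nu^U,\cdot)$ is $\lambda/2$-monotone for every $U\in\cU_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write
\[
\nu^U-\pi_n=(\nu^U-\mu_kP^*_{k,n})+(\mu_k-\pi_k)P^*_{k,n}+(\pi_kP^*_{k,n}-\pi_n).
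\]
Freeze the data, the cloud and $U$. As in \eqref{shift}, a product of $n-k$ factors of the form \eqref{rho} turns the chain with controls $U$ into the chain with controls $u^*$. This product has mean one and variance at most $C(t_n-t_k)$. So the first term, applied to $\phi$, is at most $C\sqrt{t_n-t_k}\,\|\phi\|_\infty$ in absolute value. By \eqref{bayes}, the third term equals $\E'[(1-\Lambda_{k,n})(\phi(X_n')-\pi_n\phi)]$, where $X_k'\sim\pi_k$. Using \eqref{split} for the second term, we obtain, for all $U$ and all bounded $\phi$,
\begin{equation}\label{path}
\begin{gathered}
|\nu^U\phi-\pi_n\phi-\Xi_k(P^*_{k,n}\phi)|\le\|\phi\|_\infty\Theta,\\
\Theta=C\sqrt{t_n-t_k}+2\cV_k+2\E'|\Lambda_{k,n}-1| .
\end{gathered}
\end{equation}
Lemma \ref{marks} and \eqref{mom} give $\|\Theta\|_p^2\le CB_{k,n}$. Since $P^*_{k,n}\phi\in\cT$, Lemma \ref{mc} completes the proof of (i).

(ii) Under (P), take $A=\emptyset$. Assume (F). For distinct $V,V'\in\cU_n$ let
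\begin{equation}\label{q}
q(x)=\langle J_n'(x,V)-J_n'(x,V'),V-V'\rangle_h\big/|V-V'|_h^2 .
\end{equation}
Then $\pi_nq\ge\lambda$. By Lemma \ref{grad}, one constant $L_1$ bounds all these functions and their Lipschitz constants. Partition $\bR^d$ into a lattice of cubes $I_z$, $z\in\mathbb Z^d$, of diameter $\delta=\lambda/(16L_1)$.

If $X_0'\sim\pi_0$, then $\E'|X_n'|^2\le C$ for all data. By \eqref{bayes} and the inequalities of Cauchy--Schwarz, Jensen and Chebyshev,
\[
\pi_n(|x|>a)\le Ca^{-1}(\E'\Lambda_{0,n}^2)^{1/2}\,\E'\Lambda_{0,n}^{-1}.
\]
By \eqref{mom}, there is therefore a random radius $\Upsilon$, with each of its moments bounded by a constant, such that $O=\bigcup_{|z|>\Upsilon}I_z$ satisfies $\pi_n(O)\le\delta$. Put
\[
\Theta_1=\Theta+\sum_{|z|\le\Upsilon}|\Xi_k(P^*_{k,n}\one_{I_z})|.
\]
H\"older's inequality and Lemma \ref{mc} give
\[
\|\Theta_1\|_p\le\|\Theta\|_p+C\sqrt r\sum_{z\in\mathbb Z^d}\bQ(\Upsilon\ge|z|)^{1/(2p)}\le CB_{k,n}^{1/2}.
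\]
Suppose $\phi$ is constant on each cube and vanishes on $O$. Then \eqref{path} gives $|\nu^U\phi-\pi_n\phi|\le\|\phi\|_\infty\Theta_1$. In particular $\nu^U(O)\le\delta+\Theta_1$. For each $q$ there is such a $\phi$ with $|\phi|\le L_1$ and $|q-\phi|\le L_1(\delta+\one_O)$. Hence
\[
|\nu^Uq-\pi_nq|\le2L_1\Theta_1+4L_1\delta=2L_1\Theta_1+\lambda/4 .
\]
Take $A=\{\Theta_1>\lambda/(8L_1)\}$. Then $\one_A\le C\Theta_1$, and $\nu^Uq\ge\lambda/2$ outside $A$.
\end{proof}

We turn to the control. Strong convexity controls the norm $|\cdot|_h$ of the error in the plan, but only the first entry is applied. The direct bound $|U_n|^2\le h^{-1}|U|_h^2$ would lose a factor of $N$. The next proof avoids this loss by a second recursion for that entry.

\begin{lemma}\label{control}
For $n<N$,
\[
\|\hat u_n-u_n^*\|_p^2\le C(\cE_n+\eps+\iota_n),
\]
where the numbers $\iota_n\ge0$ satisfy $h\sum_n\iota_n\le C\eps$. For cold starts, $\iota_n=0$.
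\end{lemma}
\begin{proof}
Fix $n$ and write $U^*=U^{*,n}$. Consider iteration $l$ at a time $k\le n$, with step $\eta=\eta_l$ and $\nu=\nu^{U^{k,l}}$. Let $U$ and $j$ be the restrictions of $U^{k,l}$ and $j^{k,l}$ to the indices $i\ge n$. Put $e=U-U^*$ and
\[
D=J_n'(\nu,U)-J_n'(\nu,U^*),\qquad \beta=J_n'(\nu,U^*)-J_n'(\pi_n,U^*),\qquad \zeta=j-J_n'(\nu,U).
\]
By \eqref{adj}, $j$ depends only on $U$, on the simulated state at time $n$, and on the later noise. So $\zeta$ has mean zero given $\cY$ and all earlier random numbers, while $e,D,\beta$ are determined by them. Lemma \ref{grad} gives $\|\zeta_i\|_p\le C$. Lemma \ref{lag}(i), applied to the components of the bounded function $J_n'(\cdot,U^*)_i$, gives $\|\beta_i\|_p^2\le CB_{k,n}$. By Minkowski's inequality, the same bounds hold for $|\zeta|_h$ and $|\beta|_h$.

Optimality means that $U^*=\Pi(U^*-\eta J_n'(\pi_n,U^*))$. Hence the error $e^+$ after the iteration satisfies
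\begin{equation}\label{entry}
|e_i^+|\le|e_i-\eta D_i-\eta\beta_i-\eta\zeta_i|,\qquad i\ge n .
\end{equation}

\textbf{Step 1: the whole plan.} Put $\gamma=\lambda\eta/4$. Assumption 5 gives $\eta\le\lambda/(2L^2)$, and Lemma \ref{grad} gives $|D|_h\le L|e|_h$. Outside the event $A$ of Lemma \ref{lag},
\[
|e-\eta D|_h^2\le(1-\lambda\eta+L^2\eta^2)|e|_h^2\le(1-\gamma)^2|e|_h^2 .
\]
Since $e$ and $D$ are bounded, $|e-\eta D|_h\le(1-\gamma)|e|_h+C\eta\one_A$ everywhere. Apply Lemma \ref{smooth} to \eqref{entry}, and use $((1-\gamma)x+y)^2\le(1-\gamma)x^2+y^2/\gamma$. For $a=\big\||e|_h\big\|_p^2$ we get
\begin{equation}\label{whole}
a^+\le(1-\gamma)a+C\eta B_{k,n}+C\eta^2 .
\end{equation}

\textbf{Step 2: the applied entry.} Let $\tilde U$ be $U^*$ with its entry $n$ replaced by $U_n$, and put
\[
\tilde D=J_n'(\nu,\tilde U)_n-J_n'(\nu,U^*)_n .
\]
Outside $A$, monotonicity for the pair $\tilde U,U^*$ reads $h\,\tilde D\cdot e_n\ge(\lambda/2)h|e_n|^2$, and $h$ cancels. Lemma \ref{grad} gives $|\tilde D|\le L|e_n|$ and $|D_n-\tilde D|\le L|e|_h$. As in Step 1,
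\[
|e_n-\eta D_n|\le(1-\gamma)|e_n|+L\eta|e|_h+C\eta\one_A ,
\]
and so, for some constant $C_0$,
\begin{equation}\label{first}
\|e_n^+\|_p^2\le(1-\gamma)\|e_n\|_p^2+C_0\eta a+C\eta B_{k,n}+C\eta^2 .
\end{equation}
Set $z_{k,l}=\|e_n\|_p^2+8C_0a/\lambda$. Combining \eqref{whole} and \eqref{first} gives the contraction factor $1-\lambda\eta/8$ for this quantity. Since $\lambda\theta\ge16$,
\begin{equation}\label{rec}
z_{k,l+1}\le\Big(1-\frac2{l+l_0}\Big)z_{k,l}+\frac{CB_{k,n}}{l+l_0}+\frac{C}{(l+l_0)^2}.
\end{equation}

\textbf{Step 3: summation.} Let $\tau_l=(l+l_0-1)(l+l_0-2)$. Multiplying \eqref{rec} by $\tau_{l+1}$ gives
\[
\tau_{l+1}z_{k,l+1}\le\tau_lz_{k,l}+C(\tau_{l+1}-\tau_l)B_{k,n}+C .
\]
Since $l_0\ge3$, we have $\tau_K-\tau_0=K(K+2l_0-3)\ge K(K+l_0)$. With $\chi=\tau_0/\tau_K$, summation over $l$ yields
\begin{equation}\label{stage}
z_{k,K}\le\chi z_{k,0}+C(1-\chi)\Big(B_{k,n}+\frac1{K+l_0}\Big),\qquad
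\frac{\chi}{1-\chi}\le\frac{l_0^2}{K(K+l_0)} .
\end{equation}
Note that $z_{k,0}\le C$ and $\|\hat u_n-u_n^*\|_p^2\le z_{n,K}$.

For cold starts, take $k=n$. Then $\chi\le l_*^2/K^2$, and the claim follows.

For warm starts, $z_{k+1,0}=z_{k,K}$ for $k<n$, because the plan $U^{*,n}$ used for comparison is the same at every $k$. Also $l_0^2\le CNK$, so $h\chi/(1-\chi)\le C\eps$. Iterate \eqref{stage} over $k=0,\dots,n$, using $B_{k,n}\le\cE_n+(n-k)h$:
\[
z_{n,K}\le C\chi^{n+1}+C(\cE_n+\eps)+Ch(1-\chi)\sum_{i\ge0}i\chi^i .
\]
The last term equals $Ch\chi/(1-\chi)\le C\eps$. Take $\iota_n=\chi^{n+1}$. Then $h\sum_n\iota_n\le h\chi/(1-\chi)\le C\eps$.
\end{proof}

We can now close the loop.

\begin{theorem}\label{main}
Let Assumptions 1--5 hold and let $2\le p<\infty$. For all $N,S,K\ge1$ and every deterministic set of $R$ resampling times,
\begin{equation}\label{result}
\max_{n\le N}d_p(\mu_n,\pi_n)^2+h\sum_{n<N}\|\hat u_n-u_n^*\|_p^2\le C\Big(\frac{R+1}{S}+\eps\Big),
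\end{equation}
where $\eps=1/K$ for cold starts and $\eps=1/(K+\sqrt{NK})$ for warm starts. For cold starts, the same bound holds for $\max_n\|\hat u_n-u_n^*\|_p^2$.

In case (G), the constant is independent of $N$, and the bounds hold both under $\bQ$ and under the closed-loop law $\bP$.
\end{theorem}
\begin{proof}
By Lemma \ref{control},
\[
\cE_{n+1}\le(1+Ch)\cE_n+Ch(\eps+\iota_n),\qquad \cE_0=r .
\]
Hence $\cE_N\le C(r+\eps)$. The bounds under $\bQ$, and those in case (B), follow from Lemmas \ref{marks} and \ref{control}.

In case (G), take $(\xi,W)$ independent of everything else under $\bQ$, and define $X$ by \eqref{model} with the controls $\hat u$. The state $X_{n+1}$ depends on the data only through $\Delta M_0,\dots,\Delta M_{n-1}$. Successive Gaussian shifts therefore give $d\bP/d\bQ=\prod_{n=1}^NG_n(X_n)$. This density has second moment at most $e^{T\|g\|_\infty^2}$. Thus $\|\cdot\|_{L^p(\bP)}\le C\|\cdot\|_{L^{2p}(\bQ)}$, and we apply the result for $2p$.
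\end{proof}

\begin{remark}
A tracking bound that uses only the one-step movement of the minimizer, such as \cite{CDH}, has the form $\eta+h/\eta^2$ for $K=1$ and a movement of size $\sqrt h$. Its best value is of order $N^{-1/3}$. Comparing all earlier iterates with the single plan $U^{*,n}$ gives $\eta+h/\eta$, and hence $N^{-1/2}$.
\end{remark}

The theorem also controls the system that is actually steered. Let $\hat\pi_n$ be the conditional law of $X_n$ under $\bP$, given the $\sigma$-field $\mathcal A_n$ generated by the data up to $t_n$ and the random numbers of the algorithm. Let $\mathcal J(\hat u)$ and $\mathcal J(u^*)$ be the expected total costs of the two controllers, each in its own closed loop.

\begin{corollary}
Under Assumptions 1--5 with (G), and with $d_2$ taken under $\bP$,
\[
\max_{n\le N}d_2(\mu_n,\hat\pi_n)^2+|\mathcal J(\hat u)-\mathcal J(u^*)|^2\le C(r+\eps).
\]
\end{corollary}
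\begin{proof}
Work under $\bP$. Define a mark $\Gamma_n$ for the true state, using $X$ and $W$. The first estimate in the proof of Lemma \ref{marks}, together with \eqref{result}, gives $\|\Gamma_n-1\|_2^2\le C(r+\eps)$. Under $\Gamma_N\,d\bP$, the pair $(X,M)$ is the ideal closed loop and is independent of the random numbers of the algorithm. Bayes' formula then gives
\[
|\hat\pi_n\phi-\pi_n\phi|\le2\|\phi\|_\infty\,\E\big[|\Gamma_n-1|\,\big|\,\mathcal A_n\big].
\]
This is an almost sure bound in total variation, so it applies to every $\phi\in\cT$.

Let $\mathcal C(u)=h\sum_nf(X_n,u_n)+\Phi(X_N)$, which is bounded in $L^2$. Then
\[
\mathcal J(u^*)-\mathcal J(\hat u)=\E[(\Gamma_N-1)\mathcal C(u^*)]+\E[\mathcal C(u^*)-\mathcal C(\hat u)].
\]
Both terms are at most $C\sqrt{r+\eps}$ in absolute value.
\end{proof}

Finally, we cover the cases that \cite{LSAB} allows and Assumption 1 excludes.

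\begin{proposition}\label{fixed}
Fix $N$ and let $R=N$. Assume (B), (P) and Assumption 1, with two changes. The function $\Phi$ need only be $C^1$ with $|\Phi_x|\le C(1+|x|)$. The coefficient $\sigma(x,u)$ may depend on the control, and is bounded, uniformly elliptic and $C^1$ with bounded derivatives. In \eqref{sgd}, use the gradient of the simulated cost, any initial plans, and fixed $\theta\ge2/\lambda$, $l_0\ge3$. Then
\[
\max_{n\le N}d_2(\mu_n,\pi_n)^2+\max_{n<N}\|\hat u_n-u_n^*\|_2^2\le C_N\,(1/S+1/K).
\]
\end{proposition}
\begin{proof}
Constants may depend on $N$. Put $\psi(x)=1+|x|$ and $\delta_n=\sup_{|\phi|\le\psi}\|\mu_n\phi-\pi_n\phi\|_2$. Each time step multiplies $\E\mu_n(\psi^2)$ and $\pi_n(\psi^2)$ by at most a constant, so both are bounded. Hence the sample gradients have bounded second moments. Also $|J_n'(x,U)|_h\le C\psi(x)$.

Define $e,D,\beta$ as in Lemma \ref{control} with $k=n$. Then $\E|\beta|_h^2\le C\delta_n^2$, and (P) gives
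\[
\E|e^+|_h^2\le\E|e|_h^2-2\eta\,\E\langle D+\beta,e\rangle_h+C\eta^2\le(1-\lambda\eta)\E|e|_h^2+C\eta\delta_n^2+C\eta^2 .
\]
The summation that led to \eqref{stage} yields $\|\hat u_n-u_n^*\|_2\le C(\delta_n+K^{-1/2})$.

Let $|\phi|\le\psi$. Then $|P_n^u\phi|\le C\psi$, and differentiating the Gaussian density gives $|P_n^u\phi-P_n^v\phi|\le C|u-v|\psi$. Since $\bU$ is bounded,
\[
|\hat u_n-u_n^*|\,\mu_n\psi\le C|\hat u_n-u_n^*|+C|\mu_n\psi-\pi_n\psi| .
\]
Therefore $\|\mu_nP_n^{\hat u_n}\phi-\pi_nP_n^{u_n^*}\phi\|_2\le C(\delta_n+K^{-1/2})$. Replacing $\mu_nP_n^{\hat u_n}$ by the empirical measure $\bar\mu$ of the moved particles adds at most $CS^{-1/2}$. After reweighting, the error is
\[
(\bar\mu-\pi_nP_n^{u_n^*})\big(G_{n+1}(\phi-\pi_{n+1}\phi)\big)\big/\bar\mu(G_{n+1}),
\]
and the denominator is at least $\kappa$. Resampling adds at most $CS^{-1/2}$. Thus $\delta_{n+1}\le C(\delta_n+S^{-1/2}+K^{-1/2})$. Since $\delta_0\le CS^{-1/2}$, the result follows by induction.
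\end{proof}

\section{Examples}
We give two examples, both treated analytically. The first shows that the filter error alone can be as large as the bound \eqref{result}. The second shows that other step sizes cannot reduce the order of the control error. In both, the initial plans are deterministic, $\Phi=1$, and
\[
f(x,u)=u^2/2-u\,\psi(x),\qquad |\psi|\le1,
\]
where $\psi(X)$ is unaffected by the control. Then $j_i=U_i-\psi(X_i)$, and (P) holds with $\lambda=1$.

Write $y_{k,l}=\psi(X_n)$ for the value on the path simulated in iteration $l$ at time $k$. Without the projection, \eqref{sgd} would return the convex combination
\begin{equation}\label{conv}
\alpha_\circ u^\circ+\sum_{k,l}\alpha_{k,l}\,y_{k,l}
\end{equation}
as the control at time $n$. Here $u^\circ$ is the initial value, and $\alpha_{k,l}$ is the step size of that iteration times the product of $1-\eta$ over all later iterations. For cold starts only $k=n$ occurs. We put $n_0=1$ for cold starts and $n_0=\lceil\frac12\sqrt{N/K}\rceil$ for warm starts. In both cases $n_0K\le1/\eps$, and $n_0\le n$ whenever $n\ge N/2$.

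\subsection{Example 1. The rate is attained by the filter error}
Let $d=2$, $\bU=[0,1]$, $b=(u,0)$, $\sigma=I$, $g=0$ and $\psi(x)=\tanh x^{(2)}$. Let $\xi=(0,\pm1)$ with equal probabilities. The model is uniformly elliptic and satisfies both (G) and (B). By symmetry, $\pi_n\psi=0$ and $u_n^*=0$. Note that the ideal control lies on the boundary of $\bU$.

\begin{proposition}\label{low1}
In this example, with the step sizes of Theorem \ref{main},
\[
d_2(\mu_N,\pi_N)^2\ge c\min\{1,\,r+\eps\}
\]
for all $N\ge2$, $S$, $K$ and $\cR$. The constant depends only on $T,\theta,l_*$.
\end{proposition}
\begin{proof}
All weights are equal. So the genealogy is that of the Wright--Fisher model, and it is independent of the initial positions and the Gaussian increments. Draw two particles uniformly, with replacement, after $R'$ resamplings. They have different initial ancestors with probability $(1-1/S)^{R'+1}$. Conditioning on the genealogy and the initial signs, Jensen's inequality gives
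\begin{equation}\label{wf}
\E(\mu_N\psi)^2\ge\big(\E\tanh(1+W^{(2)}_T)\big)^2\big(1-(1-1/S)^{R+1}\big)\ge c\min\{1,r\}.
\end{equation}
It remains to prove the lower bound $c\eps$ when $r\le1/8$.

Let $N/2\le n<N$ and $\Sigma=\sum\alpha_{k,l}y_{k,l}$. Each update has the form $v\mapsto\max\{0,(1-\eta)v+\eta y\}$ with $\eta\le1$. By induction, $\hat u_n\ge\max\{0,\Sigma\}$. The law of $\Sigma$ is symmetric, so $\E\hat u_n\ge\frac12\E|\Sigma|$.

Given the second coordinates of all particles, the $y_{k,l}$ are independent with means $\bar y_k=\mu_kP^*_{k,n}\psi$. Particles with different initial ancestors have independent symmetric second coordinates, so $\E\bar y_k^2\le r\le1/8$. Also $\E y_{k,l}^2\ge\frac12\tanh^21>1/4$. For $\Sigma_0=\sum\alpha_{k,l}(y_{k,l}-\bar y_k)$ we obtain
\[
\E\Sigma_0^2\ge\tfrac18\sum\alpha_{k,l}^2,\qquad \|\Sigma_0\|_4^2\le12\sum\alpha_{k,l}^2,
\]
the second bound by Lemma \ref{smooth}. H\"older's inequality gives
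\[
2\E|\Sigma|\ge\E|\Sigma_0|\ge(\E\Sigma_0^2)^{3/2}(\E\Sigma_0^4)^{-1/2}\ge c\Big(\sum\alpha_{k,l}^2\Big)^{1/2}.
\]
The last $n_0K$ step sizes sum to at least $\theta n_0K/(K+l_0)\ge c$. These iterations therefore carry total weight $1-\prod(1-\eta)\ge c$. By the Cauchy--Schwarz inequality, $\sum\alpha_{k,l}^2\ge c/(n_0K)\ge c\eps$.

There are at least $N/3$ such indices $n$. So $H=h\sum_{n<N}\hat u_n\in[0,T]$ satisfies $\E H\ge c\sqrt\eps$. The controls and the genealogy do not depend on the noise in the first coordinate. Hence the first coordinate of a final particle is $H$ plus an independent $N(0,T)$ variable. For $\phi=\one_{\{x^{(1)}>0\}}$ it follows that $\E\mu_N\phi\ge\frac12+c\,\E H$, while $\pi_N\phi=\frac12$.
\end{proof}

In particular, with resampling at every step as in \cite{ABYZ,LSAB}, convergence in this example requires $S/N\to\infty$.

\subsection{Example 2. Other step sizes do not help}
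Let $d=1$, $\bU=[-1,1]$, $b=\sigma=0$ and $g(x)=\psi(x)=\sin(\pi x/2)$. Let $\xi=\pm1$ with equal probabilities. We work under $\bP$, so that $M_t=\xi t+B_t$ and $u_n^*=\pi_n\psi=\tanh M_{t_n}$.

\begin{proposition}\label{low2}
In this example, use cold or warm starts with arbitrary deterministic step sizes $\eta_{k,l}\in[0,1]$. There is $c>0$, depending only on $T$, such that $r\le c\eps$ implies
\[
\E|\hat u_n-u_n^*|^2\ge c\eps\qquad\text{for }N/2\le n<N .
\]
\end{proposition}
\begin{proof}
The projection is inactive, so $\hat u_n$ equals \eqref{conv}. In the observation filtration, $\tanh M_t$ is a martingale with quadratic variation $\int(1-\tanh^2M_t)^2dt$. Hence $\E(u_i^*-u_{i-1}^*)^2\ge ch$, and also $\E(1-|u_i^*|^2)\ge c$. All marks equal one. So Lemma \ref{mc} and the change of measure in Theorem \ref{main} give $\|\mu_k\psi-u_k^*\|_2\le C\sqrt r$, whatever the step sizes.

Let $a_i=\alpha_\circ+\sum_{k<i}\sum_l\alpha_{k,l}$. Since $u_0^*=0$, we can write $\hat u_n-u_n^*=I_1+I_2+I_3$, where
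\[
I_1=\sum\alpha_{k,l}(y_{k,l}-\mu_k\psi),\qquad
I_2=\alpha_\circ u^\circ-\sum_{i=1}^na_i(u_i^*-u_{i-1}^*),\qquad
I_3=\sum\alpha_{k,l}(\mu_k\psi-u_k^*).
\]
We have $\|I_3\|_2\le C\sqrt r$. Given the data and the particles, the $y_{k,l}$ are independent with mean $\mu_k\psi$ and variance $1-(\mu_k\psi)^2$. For small $r$ it follows that
\[
\E(I_1+I_2)^2=\E I_1^2+\E I_2^2\ge c\sum\alpha_{k,l}^2+ch\sum_{i=1}^na_i^2 .
\]
If the last $n_0K$ iterations carry weight at least $1/2$, the first sum is at least $1/(4n_0K)\ge\eps/4$. Otherwise $a_i\ge1/2$ for the last $n_0$ indices. For warm starts, this gives $h\sum a_i^2\ge hn_0/4\ge c\eps$. For cold starts all the $a_i$ are equal, and $h\sum a_i^2\ge T/8$. In every case $\|\hat u_n-u_n^*\|_2\ge c\sqrt\eps-C\sqrt r$.
\end{proof}

The bound \eqref{wf} does not depend on the step sizes, and it covers the range $r>c\eps$. So for $N\ge2$ and any deterministic step sizes in $[0,1]$, the left side of \eqref{result} under $\bP$ is at least $c\min\{1,r+\eps\}$ in one of the two examples.

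\section{Appendix}
\begin{lemma}\label{grad}
Under Assumption 1, the following hold uniformly in $N$, $n$, $x$, $i\ge n$ and $U,V\in\cU_n$:
\[
\|j_i\|_p\le C,\qquad |J_n'(x,U)_i-J_n'(x,V)_i|\le L_0\big(|U_i-V_i|+|U-V|_h\big).
\]
Under the smoothness condition in (F), the functions \eqref{q} are bounded and Lipschitz, with a constant independent of $N$, $n$ and the plans.
\end{lemma}
\begin{proof}
Consider a recursion
\[
Z_{i+1}=Z_i+h(A_iZ_i+\alpha_i)+(A_i'Z_i+\alpha_i')\Delta W_i
\]
with bounded adapted linear maps $A_i,A_i'$ and adapted forcing terms $\alpha_i,\alpha_i'$. Sum it, apply Lemma \ref{smooth} to the martingale part, square, and use Gronwall's inequality. This gives
\begin{equation}\label{lin}
\max_i\|Z_i\|_p\le C\Big(\|Z_n\|_p+h\sum_i\|\alpha_i\|_p+\Big(h\sum_i\|\alpha_i'\|_p^2\Big)^{1/2}\Big).
\end{equation}

Let $X$ and $\bar X$ start from $x$ and follow $U$ and $V$ with the same noise. Their difference solves such a recursion with $|\alpha_i|\le C|U_i-V_i|$ and $\alpha_i'=0$. Hence $\|X_i-\bar X_i\|_p\le C|U-V|_h$.

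The Jacobians $\Psi_{i,k}=\partial X_k/\partial X_i$ solve the recursion in $k$ without forcing, so they have bounded moments. The difference $\Psi_{i,k}-\bar\Psi_{i,k}$ starts from zero and has forcing terms with
\[
|\alpha_k|\le C(|X_k-\bar X_k|+|U_k-V_k|)\,|\bar\Psi_{i,k}|,\qquad |\alpha_k'|\le C|X_k-\bar X_k|\,|\bar\Psi_{i,k}| .
\]
By \eqref{lin} and H\"older's inequality, its $L^p$ norm is at most $C|U-V|_h$. Solving \eqref{adj} gives
\[
Y_i=\Psi_{i,N}^\top\Phi_x(X_N)+h\sum_{k=i}^{N-1}\Psi_{i,k}^\top f_x(X_k,U_k).
\]
Therefore $\|Y_i\|_p\le C$ and $\|Y_i-\bar Y_i\|_p\le C|U-V|_h$. The formula for $j_i$ now proves the first two claims. They also imply that $q$ is bounded.

For the last claim, let $H=V-V'$ and let $v$ be a unit vector. Run the chain from $x+tv$ under the plan $V'+sH$, $0\le s\le1$. Consider the derivatives $\partial_t^a\partial_s^kX$ with $a\le1$, $k\le2$ and $a+k\ge1$. Each solves a recursion of the above form, with zero initial value if $k\ge1$. By the chain rule, the forcing terms are sums of bounded multilinear forms in lower derivatives of $X_i$ and, for $\alpha_i$ only, in $H_i$. Each form has total order $k$ in $s$. Induction on $a+k$, with H\"older's inequality and \eqref{lin}, gives for every $p$
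\[
\|\alpha_i\|_p\le C(|H|_h+|H_i|)^k,\qquad \|\alpha_i'\|_p\le C|H|_h^k,\qquad \|\partial_t^a\partial_s^kX_i\|_p\le C|H|_h^k .
\]
Here we used $h\sum_i|H_i|^k\le C|H|_h^k$ for $k\le2$. The same expansion of $f$ and $\Phi$ gives
\[
|\partial_t\partial_s^2J_n(x+tv,V'+sH)|\le C|H|_h^2 .
\]
Since $q(x)=|H|_h^{-2}\int_0^1\partial_s^2J_n(x,V'+sH)\,ds$, we conclude that $|\nabla q|\le C$.
\end{proof}

\end{document}
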